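Claude

*Autonomous unpublished manuscript*

# A SHORT VALIDITY PROOF FOR THE ASYNCHRONOUS HUNGARIAN METHOD

**Abstract**

In the asynchronous Hungarian method of Bertsekas and Castañon, processors compute augmenting paths and prices from outdated copies of a shared assignment. We give a short proof of their validity theorem. If a complete assignment exists and the initial assignment and prices satisfy complementary slackness, then this condition is preserved under arbitrary delays. If, in addition, each outdated copy eventually goes out of use, the method terminates with an optimal assignment. The proof follows a single number, the sum of the reduced costs of the assigned arcs, and shows that neither merging the prices nor applying the path can make it positive.

## 1. INTRODUCTION

The assignment problem asks for a one-to-one matching of $n$ persons with $n$ objects that has the largest total benefit. The Hungarian method [Kuh55], [Law76] solves it by enlarging a partial assignment one augmenting path at a time. Meanwhile it raises the prices of the objects so that each assigned person always holds an object that is best for him at the current prices. This invariant is called complementary slackness.

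Balas, Miller, Pekny, and Toth [BMP91] showed that disjoint shortest augmenting paths, computed in parallel from the same assignment and prices, can be used together if each object receives the highest price proposed for it. Bertsekas and Castañon [BeC89] removed the need for synchronization. In their method a path may be computed from an arbitrarily old copy, and it is accepted whenever it is still an augmenting path. They also extended the method to minimum cost flows [BeC93].

The difficulty is to show that complementary slackness survives a merge, since the current assignment and the incoming prices were computed in ignorance of each other. The proof in [BeC89], the simplest one known to us, proceeds arc by arc. It gives each object a ceiling price, defined through shortest alternating paths, and shows by a case analysis that the ceilings never fall. It then traces an assigned arc back to the iteration at which it entered the assignment.

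In this paper we add up the reduced costs of the assigned arcs and bound the total. Two observations suffice. First, if the merge raises the price of an object, then the person who held that object *in the old copy* loses at least as much in profit. Second, the effect of an augmentation on the total depends on the prices only through the two endpoints of the path. No distances, ceiling prices, or tracing of arcs are needed.

The first observation has a classical source. Shapley and Shubik [ShS72] proved that the equilibrium prices of an assignment market form a lattice, and Demange and Gale [DeG85] developed this by comparing the gains of one side of the market with the losses of the other; see also [Top78] for the general theory of submodular minimization. Our Lemma 1 is a variant of that lattice property for two nested sets of persons. The contribution here is to reduce the asynchronous theorem to this variant and the endpoint identity. All the facts we use are proved below.

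Section 2 describes the algorithm and recalls the standard facts about one serial iteration. Section 3 proves the validity theorem, that is, Propositions 1 and 2 of [BeC89], under the assumptions made there.

## 2. THE PARALLEL ASYNCHRONOUS ALGORITHM

Each person $i$ has a set $A(i)$ of admissible objects. A pair $(i,j)$ with $j\in A(i)$ is an *arc*, and it carries a real benefit $a_{ij}$. An *assignment* is a set of arcs no two of which share a person or an object. If it contains $(i,j)$, we call $i$ and $j$ *assigned* and $i$ the *owner* of $j$. An assignment with $n$ arcs is *complete*. We assume throughout that a complete assignment exists, and we seek one of maximum total benefit.

For a price vector $p\in\mathbb R^n$, the *profit* of person $i$ and the *reduced cost* of arc $(i,j)$ are

$$\pi_i(p)=\max_{j\in A(i)}\{a_{ij}-p_j\},\qquad r_{ij}(p)=\pi_i(p)+p_j-a_{ij}\ge 0 .$$

Note that profits cannot rise when prices rise. An arc is *tight* if its reduced cost is zero. The pair $(S,p)$ satisfies *complementary slackness* (CS) if all arcs of the assignment $S$ are tight.

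An *augmenting path* for $S$ is a sequence

$$P=(s,j_1,i_1,\ldots,j_m,i_m,t),\qquad m\ge 0,$$

of distinct persons and objects with the following properties. The person $s$ and the object $t$ are unassigned, the arcs $(i_1,j_1),\ldots,(i_m,j_m)$ belong to $S$, and $(s,j_1),(i_1,j_2),\ldots,(i_m,t)$ are arcs (for $m=0$, the single arc $(s,t)$). Replacing the first list of arcs by the second gives an assignment $S\oplus P$. Its assigned persons and objects are those of $S$ together with $s$ and $t$.

Let $(T,u)$ be an assignment and a price vector satisfying CS. A *price rise* adds a number $\gamma>0$ to the prices in a set $X$ of assigned objects. Here $\gamma$ must not exceed the reduced cost of any arc from an owner of an object in $X$ to an object outside $X$. (In [BeC89], $\gamma$ is the largest such number; we also allow smaller ones.) A price rise preserves CS. Indeed, for an owner of an object in $X$, all objects in $X$ lose the same value $\gamma$, and the remaining objects were worse than his own by at least $\gamma$. Every other owner keeps his object at its old price, and no price falls.

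A *generic iteration* on $(T,u)$ performs finitely many price rises, possibly none, and reaches a price vector $q$. It then augments along a path $P$ whose arcs are all tight at $q$. Consequently:

(a) Both $(T,q)$ and $(T\oplus P,q)$ satisfy CS.

(b) We have $q_j=u_j$ for every object $j$ that is unassigned under $T$.

A generic iteration exists whenever $T$ is incomplete, by the usual labeling argument [Law76]. Fix an unassigned person $s$. Let $X$ be the set of objects reachable from $s$ by moving from persons to objects along tight arcs and from objects to their owners. If $X$ contains an unassigned object, we have the desired path. Otherwise, $s$ and the owners of the objects in $X$ form a set $I$ of $|X|+1$ persons. Since a complete assignment exists, some arc leads from $I$ to an object outside $X$, and no such arc is tight. Raise the prices in $X$ by the least reduced cost of these arcs. The tight arcs from $I$ to $X$ stay tight, and an arc from $I$ to a new object becomes tight. Thus $X$ grows, and a path is found after at most $n$ price rises.

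We can now state the asynchronous algorithm of [BeC89]. It starts from any pair $(S(1),p(1))$ satisfying CS and stops as soon as the assignment is complete. At time $k$, a generic iteration is performed on a pair $(S(\tau_k),p(\tau_k))$, where $1\le\tau_k\le k$, and it yields prices $q(k)$ and a path $P(k)$. The iteration is *compatible* if $P(k)$ is an augmenting path for $S(k)$; its arcs need not be tight at $p(k)$. For a compatible iteration,

$$S(k+1)=S(k)\oplus P(k),\qquad p(k+1)=\max\{p(k),q(k)\}, \tag{1}$$

where the maximum is taken coordinatewise. An incompatible iteration leaves the pair unchanged. By this rule, prices never fall, and persons and objects that are assigned stay assigned.

## 3. VALIDITY OF THE ASYNCHRONOUS ALGORITHM

Define the *gap* of an assignment $S$ at prices $p$ by

$$G(S,p)=\sum_{(i,j)\in S}r_{ij}(p)
=\sum_{i\text{ assigned}}\pi_i(p)+\sum_{j\text{ assigned}}p_j-\sum_{(i,j)\in S}a_{ij}. \tag{2}$$

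The gap is nonnegative, and it is zero exactly when CS holds. So to prove CS it is enough to show that $G\le 0$.

We split the update (1) into a change of prices followed by an augmentation, and treat each in one lemma. In both lemmas $S$ plays the role of the current assignment and $T$ that of the old copy.

**Lemma 1:** Let $(S,p)$ and $(T,q)$ satisfy CS, and let $p'=\max\{p,q\}$. Assume that every person assigned under $T$ is assigned under $S$, and that $q_j\le p_j$ for every object $j$ unassigned under $T$. Then $(S,p')$ satisfies CS.

**Proof:** When $p$ is replaced by $p'$, the only terms on the right side of Eq. (2) that increase are prices. Suppose that $p'_j>p_j$. Then $p'_j=q_j>p_j$, so $j$ has an owner $i$ under $T$. Since $p'\ge q$ and $(i,j)$ is tight at $q$,

$$\pi_i(p')+p'_j\;\le\;\pi_i(q)+q_j\;=\;a_{ij}\;\le\;\pi_i(p)+p_j .$$

Thus $\pi_i$ falls by at least as much as $p_j$ rises. The term $\pi_i$ occurs in Eq. (2) because $i$ is assigned under $S$, and different objects have different owners under $T$. Hence $G(S,p')\le G(S,p)=0$. **Q.E.D.**

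**Lemma 2:** Let $P$ be an augmenting path from $s$ to $t$ for both $S$ and $T$. Assume that $(S,p')$ and $(T\oplus P,q)$ satisfy CS, that $p'\ge q$, and that $p'_t=q_t$. Then $(S\oplus P,p')$ satisfies CS.

**Proof:** Let $b$ be the total benefit of the arcs that $P$ adds, minus that of the arcs it removes. This number is the same for $S$ and for $T$. In either case, augmenting along $P$ adds $\pi_s+p_t-b$ to the right side of Eq. (2), evaluated at whichever prices are in force. Since $G(S,p')=0$ and $G(T\oplus P,q)=0$, we obtain

$$G(S\oplus P,p')\;=\;\pi_s(p')+p'_t-b\;\le\;\pi_s(q)+q_t-b\;=\;-G(T,q)\;\le\;0 .$$

**Q.E.D.**

It remains to check that the algorithm supplies the hypotheses of the two lemmas.

**Proposition 1:** Assume that a complete assignment exists and that $(S(1),p(1))$ satisfies CS. Then, for any choice of the indices $\tau_k\le k$, an iteration can be performed at every time before termination, and every pair $(S(k),p(k))$ satisfies CS.

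**Proof:** Suppose that the pairs up to time $k$ satisfy CS and that $S(k)$ is incomplete. Then $S(\tau_k)$ is also incomplete, so iteration $k$ can be performed. We may assume that it is compatible. By property (b), and because prices never fall, we have for every $l\le k$

$$q_j(l)=p_j(\tau_l)\le p_j(l)\qquad\text{if $j$ is unassigned under }S(\tau_l). \tag{3}$$

Put $(S,p)=(S(k),p(k))$ and $(T,q)=(S(\tau_k),q(k))$, so that $p'=p(k+1)$. The pair $(T,q)$ satisfies CS by property (a), and the persons assigned under $T$ are still assigned under $S$. Together with Eq. (3) for $l=k$, this lets us apply Lemma 1. Hence $(S,p')$ satisfies CS.

The last object $t$ of $P(k)$ is unassigned at time $k$, and therefore at all earlier times. By Eq. (3), none of the iterations $1,\ldots,k$ changes its price, so $p'_t=p_t(\tau_k)=q_t$. Property (a) and Lemma 2 now show that $(S(k+1),p(k+1))$ satisfies CS. **Q.E.D.**

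Termination requires that old copies eventually go out of use. For this last step we follow the argument of [BeC89].

**Proposition 2:** In addition to the assumptions of Proposition 1, assume that $\tau_k\to\infty$ if the algorithm runs forever. Then the algorithm terminates, and its final assignment is optimal.

**Proof:** Each compatible iteration enlarges the assignment, so in an infinite run $S(k)$ would be constant from some time $k_0$ on. Choose $k$ with $\tau_k\ge k_0$. Then $S(\tau_k)=S(k)$, so iteration $k$ is compatible and enlarges the assignment, a contradiction.

Let $(S,p)$ be the final pair. At the prices $p$, the first two sums on the right side of Eq. (2) are the same for all complete assignments. So a complete assignment has maximum benefit exactly when it has minimum gap among the complete assignments. By Proposition 1, $S$ has gap zero and is therefore optimal. **Q.E.D.**

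We close with two remarks. First, the synchronous scheme of [BMP91] is the case in which $\tau_k$ is the starting time of the current round. Second, Lemma 1 makes no reference to the path. Propositions 1 and 2 therefore remain true, with the same proofs, if an incompatible iteration discards only its path and still sets $p(k+1)=\max\{p(k),q(k)\}$.
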